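# VISIBLE BOUNDARIES AND THE SHARP INFORMATION COST OF RISK CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A representation chosen before its risk budgets must serve every budget that may later be imposed. When one risky action competes with a safe default under $m$ budgets, the optimal $M$-message frontier error is known to have order $M^{-2/m}$. We extend this law to every finite set of actions with a safe default and arbitrary nonnegative losses. For a bounded posterior density supported inside the simplex, the optimal error is $\Theta(M^{-2/d})$, where $d$ is an explicit rank computed from the decision boundaries that risk preferences can expose. A single budget can make $d$ as large as the dimension of the posterior. We also determine the exact leading constant throughout the original model and for all problems of full rank at least two. With two or more state coordinates, it is a Zador functional maximized over distributions of risk preferences, and deterministic encoders attain it. In the original model, shared randomness divides the asymptotic error by exactly three for one budget and gives no first-order gain for two or more.

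## 1 INTRODUCTION

A verifier can overstate its evidence in more than one way. It may certify a claim that is only partly supported, or report partial support for a claim that has none. A medical system may likewise overstate the grade of a disease at several points on a scale. In these settings several actions carry severe risk, and tightening one budget moves several decision boundaries at once. A representation stored before the budget is known must locate its input relative to all of them.

Anonymous (2026) measures this requirement by the *frontier error*, the worst excess prediction error over all budgets. Their Theorem 4.2 gives the optimal order $M^{-2/m}$ for $M$ messages and $m$ error groups, provided that only one risky action competes with the default. They leave open which boundaries matter when several risky actions interact. Their upper and lower constants also differ, so the number of messages needed for a given accuracy is determined only up to a factor.

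Our first result determines the exponent for any number of actions. At each posterior, we collect the decision boundaries that pass through it as the risk weights vary. The span of their normals has a dimension, and the largest dimension occurring with positive probability sets the rate. This *visible dimension* equals $m$ in the two-action model. In general it can be larger or smaller than the number of budgets.

Our second result replaces the order bound by a limit. Averaging over a distribution of risk weights gives a lower bound on the worst-case error. We show that, with at least two state coordinates, the best such bound is asymptotically exact. Each decision boundary then crosses many cells, and the cells can be arranged so that their errors average out along every boundary simultaneously. With one budget in the original model, a boundary meets a single cell, and the lack of averaging costs a factor of three.

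## 2 RELATED WORK

**Risk-constrained representation** is the closest line of work. Narasimhan et al. (2024) study classification under several confusion-matrix constraints, and Hu et al. (2023) construct predictors for constraints supplied later. We take the frontier criterion from Anonymous (2026), together with its dual form, the linear-fractional decision state, the averaging and volume argument for lower bounds, and the slab argument for upper bounds. The visible dimension, the treatment of interacting boundaries and the minimax limit are the contributions of this paper.

**High-resolution quantization** gives sharp constants for one fixed distortion (Zador, 1982; Graf & Luschgy, 2000). Varshney & Varshney (2008) quantize priors under mean Bayes risk error. Liu & Belkin (2016) and Boutoille & Pagès (2026) treat smooth Bregman divergences, where the determinant of the Hessian enters the constant. Our lower bound uses the same functional, but our encoder must control a continuum of nonsmooth distortions at once. Harbuzova et al. (2026) construct one codebook for many quadratic metrics, with an encoder that knows the metric. Ours does not know the budget.

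**Coarse information design** studies which finite summaries are useful. Whitmeyer (2026) characterizes the undominated ones. Varshney & Varshney (2014) minimize the worst error over source points for a fixed test. In one dimension, our problem is close to approximation of ROC curves (Clémençon & Vayatis, 2010), equal-error partitions for loss functions (Rossi et al., 2014) and polygonal approximation (McClure & Vitale, 1975). Our scalar constant $1/8$ comes from adapting that classical calculation.

**Randomized constructions** supply two further tools. Random translation of a quantizer is standard dithering (Zamir & Feder, 1992). Randomizing independently in small blocks, few of which meet any hyperplane, is a method from discrepancy theory and zonoid approximation (Beck & Chen, 1987; Bourgain & Lindenstrauss, 1988).

## 3 PROBLEM SETUP

### 3.1 Losses and Risk Budgets

There are $k+1\ge2$ labels, a finite action set $\mathcal A$ and $m\ge1$ constrained risks. The posterior $W\in\mathbb R^{k+1}$ has a known law. Each action $a$ has a nonnegative $(m+1)\times(k+1)$ loss matrix $L_a$, whose columns correspond to labels. Row $0$ is the primary loss and rows $1,\dots,m$ are the constrained losses. We delete duplicate matrices and write $L_{ab}=L_a-L_b$.

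A randomized policy $\pi$ based on information $I$ has risk vector $(R_0,\dots,R_m)=\mathbb E\sum_a\pi_a(I)L_aW$. The frontier is
$$F_I(\alpha)=\inf\{R_0(\pi):R_g(\pi)\le\alpha_g,\ 1\le g\le m\},\qquad\alpha\in\mathbb R_+^m.$$

### 3.2 Representations and Frontier Error

**Definition 3.1** (Frontier error)**.** An encoder $Q$ is a Markov kernel from $W$ to a message $Z$ with at most $M$ values, chosen before $\alpha$. Set
$$D(Q)=\sup_\alpha\{F_Z(\alpha)-F_W(\alpha)\},\qquad\mathcal E_M=\inf_QD(Q).$$
We write $\mathcal E_M^{\rm sh}\le\mathcal E_M$ for the same infimum when the encoder and decoder also share an independent random seed, over which risks are averaged.

### 3.3 Source and Action Structure

**Assumption 3.2** (Bounded source and safe default)**.** The posterior has a bounded density on the probability simplex and takes values in a compact convex subset $K$ of its relative interior. Some action has all constrained losses equal to zero.

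The *two-action model* is the following special case. Labels and actions are $\{1,\dots,k,S\}$, and the primary loss is zero–one. The risks are $R_g=\Pr(Y\in G_g,A=S)$ for a partition $G_1,\dots,G_m$ of $\{1,\dots,k\}$. On $K$ one has $w_S>w_1$ and $w_1>w_i$ for $2\le i\le k$. This is the setting of Anonymous (2026), without its lower bound on the density.

## 4 THEORY: THE EXPONENT AND THE CONSTANT

We begin with a problem in which counting budgets gives the wrong rate. We then state the general exponent, the leading constant and the effect of shared randomness. Appendices A–C contain the proofs.

### 4.1 One Budget on Graded Overclaims

Let labels and actions be the grades $0,\dots,k$, with zero–one primary loss. An overclaim is an event $\{Y=y,A=a\}$ with $a>y$.

**Corollary 4.1** (One budget can require every coordinate)**.** *Under Assumption 3.2, suppose that with positive probability*
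$$W_1/W_0>W_2/W_1>\dots>W_k/W_{k-1}>1.\tag{1}$$
*Then $\mathcal E_M=\Theta(M^{-2/k})$ for every grouping of the overclaims, including the single budget on $\Pr(A>Y)$.*

The three-label source in Corollary 4.1 of Anonymous (2026), with grades $N<P<S$, satisfies (1) near $(0.19,0.31,0.50)$. Its merged budget on $N\to S$ and $P\to S$ has rate $M^{-2}$. Adding $N\to P$ to that same budget changes the rate to $M^{-1}$.

### 4.2 The Exponent for Arbitrary Actions and Losses

For risk weights $\lambda\in\mathbb R_+^m$, put $\hat\lambda=(1,\lambda)$ and
$$v_\lambda(w)=\min_a\hat\lambda^\top L_aw,\qquad P_a(w)=\{\lambda\in\mathbb R^m_+:\hat\lambda^\top L_aw=v_\lambda(w)\}.$$
Let $\Omega$ be the set of interior posteriors at which the vectors $L_aw$ are distinct. It is relatively open and has full measure.

**Definition 4.2** (Visible dimension)**.** At $w\in\Omega$, an action is *active* if $\dim P_a(w)=m$. A pair of active actions is *visible* if $\dim(P_a(w)\cap P_b(w))=m-1$, where $\dim\emptyset=-1$. Let $E(w)$ be the set of visible pairs, and define
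$$d(w)=\dim\sum_{\{a,b\}\in E(w)}\big(\operatorname{row}(L_{ab})\cap w^\perp\big),\qquad d=\operatorname*{ess\,sup}d(W)\le k.\tag{2}$$

Each summand is spanned by the normals of the boundaries between $a$ and $b$ that pass through $w$.

**Theorem 4.3** (Information cost of visible boundaries)**.** *Under Assumption 3.2, if $d\ge1$, there are constants $0<c\le C<\infty$ such that for every $M\ge1$,*
$$cM^{-2/d}\le\mathcal E_M^{\rm sh}\le\mathcal E_M\le CM^{-2/d}.\tag{3}$$
*If $d=0$, then $\mathcal E_M=0$ for all large $M$. Deterministic encoders achieve both upper bounds.*

In the two-action model, $\{1,S\}$ is the only visible pair and $L_{1S}$ has rank $m+1$. Thus $d=m$, which recovers the earlier theorem. In general the visible pairs vary across the source, and actions may appear, vanish or tie. The theorem shows that these degeneracies introduce no logarithmic factors.

### 4.3 The Leading Constant

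**Definition 4.4** (Decision state)**.** An *$n$-dimensional state* is a map $x(w)=Bw/\Delta(w)\in\mathbb R^n$, where $(\Delta,B)$ is linear of rank $n+1$ and $\Delta>0$ on $K$. We require a set $\mathcal A'\subseteq\mathcal A$ containing an optimal action for every $w\in K$ and $\lambda\ge0$, such that all rows of $L_{ab}$, $a,b\in\mathcal A'$, lie in the row space of $(\Delta,B)$.

Every problem has a state with $n=k$: take $\Delta(w)=\sum_yw_y$ and any $k$ coordinates of $w$. Given a state, fix $a_*\in\mathcal A'$. There are affine maps $f_a$ with $L_{a_*a}w=\Delta(w)f_a(x(w))$, so on $K$,
$$v_\lambda(w)=\hat\lambda^\top L_{a_*}w-\Delta(w)\psi_\lambda(x(w)),\qquad\psi_\lambda(x)=\max_{a\in\mathcal A'}\hat\lambda^\top f_a(x).\tag{4}$$
The two-action model has a state with $n=m$, given by $\Delta=w_S-w_1$ and $(Bw)_g=\sum_{i\in G_g}w_i$. There $\psi_\lambda(x)=(1-\lambda^\top x)_+$.

Let $h$ be the density of the measure $\mathbb E[\Delta(W)\mathbf 1\{x(W)\in\cdot\}]$. For a compactly supported probability measure $\nu$ on $\mathbb R_+^m$, define
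$$\phi_\nu=\int\psi_\lambda\,\nu(d\lambda),\qquad J(\nu)=\Big(\int\det\big(h(x)\nabla^2\phi_\nu(x)\big)^{\frac1{n+2}}dx\Big)^{\frac{n+2}n}.\tag{5}$$
The Hessian exists almost everywhere by convexity. Let $\gamma_n$ be Zador's constant for squared Euclidean error, so that $\gamma_1=1/12$ and $\gamma_2=5/(18\sqrt3)$.

**Theorem 4.5** (Sharp frontier asymptotics)**.** *Under Assumption 3.2, for every state of dimension $n\ge2$,*
$$\lim_{M\to\infty}M^{2/n}\mathcal E_M=\frac{\gamma_n}2\max_\nu J(\nu).\tag{6}$$
*The maximum is finite and attained, and deterministic encoders achieve the limit. The same formula holds for $\mathcal E^{\rm sh}_M$ for every $n\ge1$.*

By Theorem 4.3, the limit is positive exactly when $d=n$. Thus (6) gives the exact first-order error in every two-action problem with $m\ge2$, and in every problem with $d=k\ge2$. A maximizer $\nu$ is a least favorable distribution of future risk preferences.

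### 4.4 When Shared Randomness Saves Messages

**Theorem 4.6** (The remaining two-action case)**.** *In the two-action model with $m=1$,*
$$\lim_{M\to\infty}M^2\mathcal E_M=\frac18\Big(\int\sqrt{h(x)/x}\,dx\Big)^2=3\lim_{M\to\infty}M^2\mathcal E_M^{\rm sh}.\tag{7}$$

Theorems 4.5 and 4.6 give the leading constant for every source and partition covered by the earlier theorem. In that model, $\mathcal E_M/\mathcal E_M^{\rm sh}$ tends to $3$ for one group and to $1$ for two or more.

## 5 WORKED EXAMPLES

### 5.1 Many risky actions can share one coordinate

Let the system predict a label or abstain, and let the primary risk be the abstention rate. Under one budget on wrong predictions, only abstention and the most likely label are active. Their loss difference has rank two, so $d=1$ and $\mathcal E_M=\Theta(M^{-2})$ for any number of labels.

With a separate budget for each predicted label, every label $a$ forms a visible pair with abstention. This pair contributes the normal $\mathbf e_a-w_a\mathbf 1$. These normals span $w^\perp$, so the $k+1$ budgets give $d=k$.

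### 5.2 A constant in closed form

In the two-action model, suppose $h(x)=\kappa(x_1\cdots x_m)^{1/m}$ on a box $X\subset(0,\infty)^m$ and $h=0$ elsewhere. Such sources exist for $m=k$, where the state map is a diffeomorphism. Appendix C.3 shows that, for $m\ge2$,
$$\lim_{M\to\infty}M^{2/m}\mathcal E_M=\frac{\gamma_m\kappa}{2m}|X|^{1+1/m}.\tag{8}$$
For two groups this is $5\kappa|X|^{3/2}/(72\sqrt3)$. A least favorable preference penalizes one uniformly chosen group and places its threshold uniformly along the corresponding side of the box.

## 6 DISCUSSION AND CONCLUSION

The cost of keeping risk budgets open is governed by the boundaries those budgets can expose. Their local rank gives the exponent. When a state of that dimension exists and has at least two coordinates, their least favorable mixture gives the constant.

We have not determined the constant when no state in Definition 4.4 has dimension $d$. Without shared randomness, it also remains open for scalar states outside the two-action model. Theorem 4.3 gives the order in both cases. All our encoders use the known source law, and we make no claim about computing them efficiently.

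## A COMPLETE PROOF OF THE EXPONENT THEOREM

Constants $c,C$ may change between lines. They never depend on $M$, the encoder or $\lambda$. We use two standard results.

*Minimax* (Sion, 1958). Let a real function on a product of two convex sets be concave and upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. If one set is compact, the supremum and infimum commute.

*Semialgebraic sets* (Bochnak et al., 1998; Yomdin & Comte, 2004, Chapter 5). Sets defined by polynomial inequalities and real quantifiers are semialgebraic and have null boundary. If a bounded smooth semialgebraic map on an open set has rank at most $j$ everywhere, its image has dimension at most $j$. That image is finite if $j=0$, and is covered by $C\delta^{-j}$ balls of diameter $\delta$ for $0<\delta\le1$.

### A.1 The frontier–value identity

Write $w_z=\mathbb E[W\mid Z=z]\in K$ and $\Gamma_Q(\lambda)=\mathbb E[v_\lambda(w_Z)-v_\lambda(W)]$. The next lemma extends Lemma A.2 of Anonymous (2026).

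**Lemma A.1** (Bounded dual domain)**.** *There is a cube $\mathcal L=[0,\Lambda]^m$ such that, for every $Q$,*
$$D(Q)=\sup_{\lambda\ge0}\Gamma_Q(\lambda)=\sup_{\lambda\in\mathcal L}\Gamma_Q(\lambda).$$
*The functions $\Gamma_Q$ have a common Lipschitz constant. With a shared seed, the identity holds with $\Gamma_Q$ averaged over the seed.*

*Proof.* For any information $I$, the policies form a weak-star compact convex set. Hence the attainable risk vectors form a compact convex set. Put $V_I(\lambda)=\min_\pi\hat\lambda^\top R(\pi)=\mathbb Ev_\lambda(\mathbb E[W\mid I])$. Minimax and the definition of $F_I$ give, respectively,
$$F_I(\alpha)=\sup_{\lambda\ge0}\{V_I(\lambda)-\lambda^\top\alpha\},\qquad V_I(\lambda)=\inf_{\alpha\ge0}\{F_I(\alpha)+\lambda^\top\alpha\}.$$
The first identity gives $D\le\sup\Gamma_Q$, and the second gives $\Gamma_Q\le D$. This includes the case where $I$ contains a seed.

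On $K$, every nonzero constrained row of every $L_a$ takes values at least some $b>0$. Choose $\Lambda b$ larger than every primary loss. If $\lambda_g\ge\Lambda$, the safe default beats every action whose $g$th row is nonzero. Truncating the weights at $\Lambda$ therefore leaves $v_\lambda$ unchanged on $K$. Finally, bounded losses make $v_\lambda(w)$ uniformly Lipschitz in $\lambda$. □

### A.2 Visible pairs and their rank

**Lemma A.2** (Improvement along visible pairs)**.** *Fix $w\in\Omega$.*

*(a) The regions $P_a(w)$ of active actions cover $\mathbb R_+^m$.*

*(b) If an active action $a$ is not optimal at $\lambda\ge0$, some visible pair $\{a,b\}$ has $\hat\lambda^\top L_{ab}w>0$.*

*(c) For a visible pair $\{a,b\}$, consider the weights $\lambda\in(0,\infty)^m$ at which $a,b$ are exactly the optimal active actions. The corresponding vectors $L_{ab}^\top\hat\lambda$ span $\operatorname{row}(L_{ab})\cap w^\perp$.*

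*Proof.* The union of the active regions is closed and dense, which proves (a).

For (b), choose $\lambda'$ in the interior of $P_a$ so that the segment $[\lambda',\lambda]$ misses every intersection $P_a\cap P_b$ of dimension at most $m-2$. Almost every choice works, since $\lambda\notin P_a$. By (a), the last point of the segment in $P_a$ also lies in another active region $P_b$, so $\{a,b\}$ is visible. The cost of $a$ minus that of $b$ is a nonzero affine function of the weights and is nonpositive on $P_a$. It is therefore negative at $\lambda'$, zero at the exit point and positive at $\lambda$.

For (c), two active regions that meet lie on opposite sides of their tie hyperplane. This hyperplane is therefore not a coordinate hyperplane. No third active region meets $P_a\cap P_b$ in dimension $m-1$, because three regions cannot lie pairwise on opposite sides of one hyperplane. The stated weights are thus dense in $P_a\cap P_b$, and their lifts $\hat\lambda$ span $(L_{ab}w)^\perp$. The image of this space under $L_{ab}^\top$ is $\operatorname{row}(L_{ab})\cap w^\perp$. □

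The *type* of $w$ consists of its active set and its set $E$ of visible pairs. We list each pair in both orders. There are finitely many types, and each defines a semialgebraic set. For a fixed $E$, define on all of $\Omega$
$$u_e(w)=L_ew/\|L_ew\|,\qquad u_E=(u_e)_{e\in E}.$$

The derivative of $u_e$ is $L_e/\|L_ew\|$ followed by projection onto $(L_ew)^\perp$. Its row space is $\operatorname{row}(L_e)\cap w^\perp$. It annihilates $w$, so restricting to the simplex does not change the rank of $u_E$. That rank equals $d(w)$ whenever $E=E(w)$.

Up to nonvanishing factors, the minors of the derivative are polynomials. Hence $u_E$ has its maximal rank almost everywhere on $\Omega$. If the type has positive probability, this maximal rank is at most $d$, and $u_E(\Omega)$ is covered by $C\delta^{-d}$ balls of diameter $\delta$.

### A.3 Deterministic construction and uniform upper bound

The encoder sends the type and the index of the first covering ball that contains $u_E(W)$. Null types are ignored. This uses at most $C\delta^{-d}$ messages. We construct a decoder with expected regret $O(\delta^2)$, uniformly in $\lambda\in\mathcal L$.

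Fix a cell. If $E$ is empty, an active action is optimal at every weight by Lemma A.2(b), and the regret is zero. Otherwise, the scales $\|L_ew\|$ may vary widely within the cell, so the representative must be chosen with care. For each $e\in E$, pick a point $w^e$ of the cell at which $\|L_ew\|$ is at least half its supremum over the cell. Set
$$w^*=\frac1{|E|}\sum_{e'\in E}w^{e'},\qquad t_e=\frac1{|E|}\sum_{e'\in E}\|L_ew^{e'}\|.$$

Let $w$ lie in the cell. The vector $L_ew^*/t_e$ is a convex combination of the $u_e(w^{e'})$. Thus $r_e=u_e(w)-L_ew^*/t_e$ has norm at most $\delta$. It lies in the range of $L_e$, so $r_e=L_ey$ for some $\|y\|\le C\delta$. Consequently,
$$\|L_ew\|\le2|E|t_e\le C,\qquad|\hat\lambda^\top r_e|\le C\delta\|L_e^\top\hat\lambda\|.\tag{9}$$

The decoder chooses, among the cell's active actions, an action $a_0$ minimizing $\hat\lambda^\top L_aw^*$. The point $w^*$ need not have the cell's type.

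Suppose $a_0$ is not optimal at $w$. Repeated use of Lemma A.2(b) gives a path $a_0,\dots,a_j$ of visible pairs $e_i=(a_{i-1},a_i)$, with $j<|\mathcal A|$. It ends at an action optimal at $w$, and $s_i=\hat\lambda^\top u_{e_i}(w)>0$ for each $i$. Telescoping gives
$$\sum_it_{e_i}s_i=\hat\lambda^\top L_{a_0a_j}w^*+\sum_it_{e_i}\hat\lambda^\top r_{e_i}\le C\delta,$$
because the first term on the right is nonpositive. By (9), the regret $\sum_i\|L_{e_i}w\|s_i$ is at most $C\delta$.

The choice of $a_0$ also gives $\hat\lambda^\top L_{e_1}w^*\le0$, so $0<s_1\le\hat\lambda^\top r_{e_1}$. Hence
$$0<(L_{e_1}^\top\hat\lambda)^\top w\le C\delta\|L_{e_1}^\top\hat\lambda\|.$$
Over all cells, mistakes are therefore confined to at most $|\mathcal A|^2$ slabs $\{|\theta^\top w|\le C\delta\}$ with $\|\theta\|=1$.

Each slab meets the simplex in $k$-volume $O(\delta)$, uniformly in $\theta$. Indeed, the cone joining this intersection to the origin has proportional $(k+1)$-volume, and it lies in both the slab and the unit ball. Since the density is bounded, $\Gamma_Q(\lambda)\le C\delta^2$.

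For $d\ge1$, take $\delta=CM^{-1/d}$ and enlarge the final constant to cover small $M$. For $d=0$, the images $u_E(\Omega)$ are finite and the argument applies with $\delta=0$. Lemma A.1 now gives the upper bounds in Theorem 4.3.

### A.4 Lower bound for arbitrary randomized encoders

Let $d\ge1$. Type boundaries are null, so there is a point $w^\circ$ in the support of $W$ with locally constant type and $d(w^\circ)=d$. By Lemma A.2(c), choose pairs $e_i$ and weights $\lambda_i$ as in that statement such that the vectors $n_i=L_{e_i}^\top\hat\lambda_i$, $i\le d$, are linearly independent. They annihilate $w^\circ$, so their restrictions to the tangent space of the simplex remain independent.

Let $\theta_i$ consist of the last $m$ coordinates of $L_{e_i}w^\circ$. It is nonzero, since $L_{e_i}w^\circ\ne0$ is orthogonal to $\hat\lambda_i$. The linear form $\kappa_i(w)=(0,\theta_i)^\top L_{e_i}w$ is then positive near $w^\circ$.

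Let $\nu$ be the law of $\lambda_i+t\theta_i$, with $i$ uniform on $\{1,\dots,d\}$ and $t$ uniform on $[-r,r]$. For small $r$ and $w$ near $w^\circ$, Lemma A.2(a) and continuity show that $v_{\lambda_i+t\theta_i}(w)$ is the smaller of the two costs in $e_i$. Its negative is thus a linear function of $w$ plus $\frac12|n_i^\top w+t\kappa_i(w)|$. Integrating in $t$ gives, on a smaller neighborhood,
$$\phi(w):=-\int v_\lambda(w)\,\nu(d\lambda)=\text{linear}+\frac1d\sum_{i=1}^d\frac{(n_i^\top w)^2}{4r\kappa_i(w)}.$$
The Hessian at $w^\circ$ is a positive combination of the $n_in_i^\top$. It is positive definite on some $d$-dimensional tangent subspace $T$. By continuity, $\phi$ is uniformly strongly convex along $T$ on a closed ball $U$ about $w^\circ$ in the simplex.

Fix any encoder, and let $\ell_z$ be an affine function supporting the convex function $\phi$ at $w_z$. Then
$$\int\Gamma_Q\,d\nu=\mathbb E(\phi-\ell_Z)(W)\ge\mathbb E\min_z(\phi-\ell_z)(W).$$
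On each slice of $U$ parallel to $T$, the nonnegative function $\phi-\ell_z$ is at least $c$ times the squared distance to its minimizer on that slice. By Fubini's theorem, $U\cap\{\phi-\ell_z\le s\}$ has volume at most $Cs^{d/2}$. The union over $z$ has probability at most $CMs^{d/2}$.

For $s=cM^{-2/d}$ with small $c$, this is at most half of $\Pr(W\in U)>0$. Hence $\int\Gamma_Q\,d\nu\ge s\Pr(W\in U)/2$. The bound survives averaging over a seed, and Lemma A.1 completes the proof of Theorem 4.3. □

## B COMPLETE PROOF OF THE LIMIT THEOREM

We use two more classical results.

*Zador's theorem* (Graf & Luschgy, 2000, Theorem 6.2). For the uniform law on a convex body of volume $v$ in $\mathbb R^n$, the least mean squared distance to $N$ points is $(1+o(1))\gamma_n(v/N)^{2/n}$ as $N\to\infty$.

*Alexandrov's theorem* (Villani, 2009, Theorem 14.25). For convex $\phi:\mathbb R^n\to\mathbb R$, the distributional Hessian $D^2\phi$ is a positive semidefinite matrix measure. Let $\nabla^2\phi$ be the density of its absolutely continuous part. At almost every $x$, all $p\in\partial\phi(y)$ satisfy $p=\nabla\phi(x)+\nabla^2\phi(x)(y-x)+o(\|y-x\|)$.

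### B.1 Regret in state coordinates

Since $(\Delta,B)$ has rank $n+1$, the state map is a submersion on the simplex near $K$. It is a coordinate projection in each of finitely many charts covering $K$. Thus $h$ exists, is bounded and has compact support.

The point $x(w_z)$ is the $\Delta$-weighted conditional mean of $x(W)$. Let $\ell_z$ support $\phi_\nu$ there. Equation (4) gives, for every randomized encoder,
$$\int\Gamma_Q\,d\nu=\mathbb E\big[\Delta(W)(\phi_\nu-\ell_Z)(x(W))\big]\ge\int\min_z(\phi_\nu-\ell_z)\,h\,dx.\tag{10}$$

For upper bounds, let $e_\lambda(x,y)=\psi_\lambda(x)-\hat\lambda^\top f_a(x)$, where $a$ is the first maximizer in (4) at $y$. If the message determines a codeword $y(x)$, decoding at that codeword gives
$$\Gamma_Q(\lambda)\le\int e_\lambda(x,y(x))h(x)\,dx.\tag{11}$$
For $\lambda\in\mathcal L$, we have $0\le e_\lambda(x,y)\le C\|x-y\|$. Moreover, $e_\lambda(x,y)=0$ unless $[x,y]$ meets a hyperplane on which two distinct affine pieces agree. We call these at most $|\mathcal A|^2$ hyperplanes the *tie planes* of $\lambda$.

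### B.2 Lower bound for a fixed preference distribution

For $C^2$ functions with positive definite Hessian, the next bound is in Boutoille & Pagès (2026). A least favorable $\phi_\nu$ need not be of that kind, so we give a proof.

**Lemma B.1** (Averaged lower bound)**.** *Let $\phi$ be convex on $\mathbb R^n$, and put $I=\int\det(h\nabla^2\phi)^{1/(n+2)}$. Let $u_M=\min_z(\phi-\ell_z)$ for any at most $M$ affine functions $\ell_z$ supporting $\phi$ at points $x_z$. Then*
$$\liminf_{M\to\infty}M^{2/n}\int u_Mh\ge\frac{\gamma_n}2I^{1+2/n}.$$

*Proof.* The integral $I$ is finite because $\operatorname{tr}\nabla^2\phi$ is locally integrable. Assume $I>0$. Put $\delta=M^{-1/n}$, $\tau=\gamma_nI^{1+2/n}/n$ and $U_R=[-R/2,R/2]^n$. Define the local cost
$$G_M(x)=(R\delta)^{-n}\Big(\delta^{-2}\int_{x+\delta U_R}u_Mh+\tau\delta^n\,\#\{z:x_z\in x+\delta U_R\}\Big).$$
Fubini's theorem gives $\int G_M\le M^{2/n}\int u_Mh+\tau$.

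Fix a Lebesgue point $x$ of $h$ at which Alexandrov's expansion holds, with $h(x)>0$ and $A=\nabla^2\phi(x)\succ0$. Uniformly for $y,y'$ in the window $x+\delta U_R$ and $p\in\partial\phi(y')$,
$$\phi(y)-\phi(y')-p^\top(y-y')=\tfrac12(y-y')^\top A(y-y')+o(\delta^2).\tag{12}$$
If $x_z$ is in the window, this evaluates $(\phi-\ell_z)(y)$. Otherwise, take $y'$ where $[y,x_z]$ meets the window's boundary. Monotonicity of subgradients gives $(p-\nabla\ell_z)^\top(y-y')\ge0$, and $\phi(y')\ge\ell_z(y')$. Thus $(\phi-\ell_z)(y)$ is at least the left side of (12).

It follows that $u_M(y)$ is at least half the squared $A$-distance to the window's boundary and the $x_z$ inside it, minus $o(\delta^2)$. This squared distance is $O(\delta^2)$, so the Lebesgue point property lets us replace $h$ by $h(x)$. With $H=h(x)A$, rescaling gives
$$\liminf_MG_M(x)\ge\beta_R(H):=R^{-n}\inf_{\mathcal C\text{ finite}}\Big\{\frac12\int_{U_R}\operatorname{dist}_H(y,\mathcal C\cup\partial U_R)^2dy+\tau|\mathcal C|\Big\},$$
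where $\operatorname{dist}_H$ uses the norm $(y^\top Hy)^{1/2}$.

As $R\to\infty$, adjoin to $\mathcal C$ a set of $o(R^n)$ points, growing in number, that contains an $o(1)$-net of $\partial U_R$. For each fixed $\varepsilon>0$, the resulting set $\mathcal C'$ satisfies
$$\operatorname{dist}_H(y,\mathcal C')^2\le(1+\varepsilon)\operatorname{dist}_H(y,\mathcal C\cup\partial U_R)^2+o(1).$$
Apply Zador's theorem after the linear map $H^{1/2}/R$, write $\rho=|\mathcal C'|/R^n$, and let $\varepsilon\downarrow0$. This yields
$$\liminf_R\beta_R(H)\ge\min_{\rho>0}\Big\{\frac{\gamma_n}2(\det H)^{1/n}\rho^{-2/n}+\tau\rho\Big\}=\Big(\frac{\gamma_n}2I^{1+2/n}+\tau\Big)\frac{(\det H)^{1/(n+2)}}I.$$
The last fraction is the minimizing $\rho$, and it integrates to one in $x$. Apply Fatou's lemma in $M$ and then in $R$, and subtract $\tau$. □

Together with (10), which can be averaged over a seed, this proves
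$$\liminf_MM^{2/n}\mathcal E_M^{\rm sh}\ge\frac{\gamma_n}2J(\nu)\qquad\text{for every }\nu.\tag{13}$$

### B.3 One field of cell shapes for all preferences

Fix a closed cube $X$ containing the support of $h$ in its interior. For a field $S$ of positive definite matrices on $X$, put
$$N(S)=\int_Xh^{n/2}(\det S)^{-1/2}dx,\qquad T_S(\lambda)=\frac12\int_X\operatorname{tr}(S\,dD^2\psi_\lambda).$$
Our cells will have error covariance proportional to $S/h$. Then $N$ measures their number, and $T_S(\lambda)$ measures their regret.

**Lemma B.2** (Minimax shape field)**.** *There is a probability measure $\nu_*$ on $\mathcal L$ such that*
$$\inf\Big\{\max_{\lambda\in\mathcal L}T_S(\lambda):S\text{ continuous},\ N(S)\le1\Big\}\le\frac n2J(\nu_*).$$

*Proof.* The admissible fields form a convex set, since $(\det S)^{-1/2}$ is convex. If $\lambda_j\to\lambda$, then $\psi_{\lambda_j}\to\psi_\lambda$ locally uniformly, so their Hessian measures converge vaguely. As $X$ is compact and these measures are positive semidefinite, $T_S$ is upper semicontinuous.

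Apply minimax to
$$\int T_S\,d\nu=\frac12\int_X\operatorname{tr}(S\,dD^2\phi_\nu),$$
with $\nu$ in the weakly compact set of probability measures on $\mathcal L$. The infimum over $S$ is upper semicontinuous in $\nu$, so it has a maximizer $\nu_*$. It remains to bound this infimum at $\nu_*$.

Write $\phi=\phi_{\nu_*}$. For $\varepsilon>0$, set
$$A=\nabla^2\phi+\varepsilon\,\mathrm{Id},\qquad p=\det((h+\varepsilon)A)^{1/(n+2)},\qquad S_0=pA^{-1}.$$
Then $p$ is integrable on $X$, $\operatorname{tr}(S_0\nabla^2\phi)\le np$, and $h^{n/2}(\det S_0)^{-1/2}\le p$.

For $t>1$, let $S_t=S_0$ where the eigenvalues of $S_0$ lie in $[1/t,t]$, and let $S_t=\mathrm{Id}$ elsewhere. On a null set carrying the singular part of $D^2\phi$, redefine $S_t=\mathrm{Id}/t$. Dominated convergence gives
$$\limsup_{t\to\infty}\int_X\operatorname{tr}(S_t\,dD^2\phi)\le n\int_Xp,\qquad\limsup_{t\to\infty}N(S_t)\le\int_Xp.$$

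By Lusin's theorem, $S_t$ is a limit of continuous fields with eigenvalues in $[1/t,t]$, almost everywhere for $dx+\operatorname{tr}D^2\phi$. Both integrals converge along this approximation. Multiplying a field $S$ by $N(S)^{2/n}$ makes it admissible. The infimum at $\nu_*$ is therefore at most $\frac n2(\int_Xp)^{1+2/n}$. Let $\varepsilon\downarrow0$. □

### B.4 A random encoder with the prescribed shapes

Fix an admissible $S$ and $\varepsilon\in(0,1)$. Constants below may depend on both, except for $C_0$, which depends only on the problem.

**The pattern.** By Zador's theorem, some cube of integer volume $N_0$ contains $N_0$ points whose nearest-point quantizer has mean squared error at most $(1+\varepsilon)\gamma_n$. Extend this quantizer periodically to a map $q_0$ on $\mathbb R^n$. Set
$$q(x)=O^\top\big(q_0(Ox+U)-U\big),$$
where $U$ is uniform on the cube and $O$ is an independent uniform orthogonal matrix.

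The error $\xi=x-q(x)$ is bounded by the cube's diameter $R_0$. Its law does not depend on $x$, and
$$\mathbb E\xi\xi^\top=\sigma\,\mathrm{Id},\qquad\sigma\le(1+\varepsilon)\gamma_n/n.$$
Counting period cubes shows that the number of values of $q$ on a bounded set is at most the volume of that set's $R_0$-neighborhood.

**The blocks.** Choose $\eta\in(0,1)$ with $\int_X(h+\eta)^{n/2}(\det S)^{-1/2}\le1+\varepsilon$. We next choose $R\ge1$ large, then $\beta>0$ small, and finally let $\delta\downarrow0$.

By Lusin's theorem, there is a continuous $\tilde h:X\to[\eta,\|h\|_\infty+1]$ equal to $h+\eta$ outside a set $X_0$ of volume at most $\beta^2$. Put $\Sigma=S/\tilde h$. Its eigenvalues have positive lower and upper bounds independent of $R$ and $\beta$, and
$$\int_X(\det\Sigma)^{-1/2}\le1+\varepsilon+C\beta^2.$$

Take the lattice cubes of side $R\delta$ that meet the support of $h$, and call them blocks. For small $\delta$, they lie well inside $X$. A block is *bad* if $X_0$ occupies more than a fraction $\beta$ of it, and *good* otherwise. Bad blocks have total volume at most $\beta$.

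Divide each bad block into $\lceil R/\varepsilon\rceil^n$ equal cubes, with their centers as codewords. On each good block $b$, let $\Sigma_b$ be the value of $\Sigma$ at its center, take an independent copy $q_b$ of $q$, and use
$$y(x)=\delta\Sigma_b^{1/2}q_b(\Sigma_b^{-1/2}x/\delta).$$

A good block uses at most $(1+C/R)\delta^{-n}|b|(\det\Sigma_b)^{-1/2}$ codewords. The bad blocks together use at most $\beta(2/\varepsilon)^n\delta^{-n}$. By convergence of Riemann sums, our choices of $R$ and $\beta$ ensure that, for small $\delta$, every realization has at most
$$(1+2\varepsilon)\delta^{-n}\quad\text{messages}.\tag{14}$$

**Lemma B.3** (Expected regret)**.** *Let $Y_b(\lambda)=\int_be_\lambda(x,y(x))h(x)\,dx$. Uniformly in $\lambda\in\mathcal L$,*
$$\mathbb E\sum_bY_b(\lambda)\le\delta^2\big(\sigma T_S(\lambda)+\varepsilon+C_0\varepsilon^2+o(1)\big).$$

*Proof.* On bad blocks, the regret is $O(\varepsilon\delta)$ and vanishes beyond distance $O(\varepsilon\delta)$ from the tie planes. These blocks contribute at most $C_0\varepsilon^2\delta^2$.

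At most $C(R\delta)^{1-n}$ blocks come within $C\delta$ of a tie plane. In each good one, $X_0$ contributes at most $C\delta\beta(R\delta)^n$. The total is $CR\beta\delta^2$, which is at most $\varepsilon\delta^2$ for small $\beta$.

Elsewhere $h\le\tilde h$. The remaining expected regret is therefore at most
$$\mathbb E_\xi\sum_{b\text{ good}}\int_b\tilde h(x)\,e_\lambda\big(x,x-\delta\Sigma_b^{1/2}\xi\big)\,dx.\tag{15}$$

Let $F$ run over the facets between the linearity regions of $\psi_\lambda$. There are at most $|\mathcal A|^2$ of them. Write $n_F$ for a unit normal and $j_F\le C$ for the size of the gradient jump. Then
$$D^2\psi_\lambda=\sum_Fj_F\,n_Fn_F^\top\,\mathcal H^{n-1}|_F.\tag{16}$$

Fix $\xi$ and put $y=x-\delta\Sigma_b^{1/2}\xi$ on block $b$. For almost every $x$, the segment $[y,x]$ has its endpoints off the tie planes and avoids all faces of dimension at most $n-2$. Telescoping the successive affine pieces along it gives
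$$e_\lambda(x,y)=\sum_{F\text{ crossed by }[y,x]}j_F\operatorname{dist}(x,\operatorname{aff}F).$$

For each $F$, write $x=s+tn_F$ with $s\in\operatorname{aff}F$. A crossing forces $s$ to lie in $X$ and within $C\delta$ of $F\cap X$. It also forces $t$ to lie between $0$ and $\delta(n_F^\top\Sigma(s)^{1/2}\xi+o(1))$. The error is uniform because $\Sigma^{1/2}$ is uniformly continuous. Likewise $\tilde h(x)=\tilde h(s)+o(1)$.

Enlarging the bounded convex set $F\cap X$ by $C\delta$ within its hyperplane adds $O(\delta)$ to its measure, uniformly in $F$. Integrating $|t|$ therefore bounds the contribution of $F$ by
$$\frac{\delta^2}2j_F\int_{F\cap X}\tilde h(s)\big(n_F^\top\Sigma(s)^{1/2}\xi\big)^2\,d\mathcal H^{n-1}(s)+o(\delta^2).$$
Take expectations, use $\tilde h\Sigma=S$, and sum over $F$. By (16), expression (15) is at most $\sigma\delta^2T_S(\lambda)+o(\delta^2)$. □

Use the patterns as the shared seed and take $\delta=((1+2\varepsilon)/M)^{1/n}$. By (11), (14) and Lemma B.3, letting $\varepsilon\downarrow0$ gives
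$$\limsup_MM^{2/n}\mathcal E_M^{\rm sh}\le\frac{\gamma_n}n\max_{\lambda\in\mathcal L}T_S(\lambda).$$
By Lemma B.2, the infimum of the right side over $S$ is at most $\gamma_nJ(\nu_*)/2$. Comparison with (13) shows that $\nu_*$ maximizes $J$, and proves (6) for $\mathcal E_M^{\rm sh}$.

### B.5 Removing the shared seed

Let $n\ge2$ and keep $S,\varepsilon,R,\beta$ fixed. For each $\lambda$, the variables $Y_b(\lambda)$ are independent and lie in $[0,C\delta^{n+1}]$. All but $C\delta^{1-n}$ of them vanish identically. Hoeffding's inequality gives
$$\Pr\Big(\sum_b(Y_b-\mathbb EY_b)>\varepsilon\delta^2\Big)\le\exp\Big(-\frac{c\,\delta^4}{\delta^{1-n}\delta^{2n+2}}\Big)=\exp(-c\,\delta^{1-n}).$$

A $\delta^3$-net of $\mathcal L$ has $O(\delta^{-3m})$ points. Since $n\ge2$, for small $\delta$ some realization has deviation at most $\varepsilon\delta^2$ at every net point. Fix that realization. It is a deterministic encoder $Q$, and (11) bounds $\Gamma_Q$ on the net. The Lipschitz property in Lemma A.1 extends the bound to $\mathcal L$ at cost $O(\delta^3)$. Thus
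$$D(Q)\le\delta^2\Big(\sigma\max_{\lambda\in\mathcal L}T_S(\lambda)+2\varepsilon+C_0\varepsilon^2+o(1)\Big).$$
Taking limits as in Appendix B.4 completes the proof of Theorem 4.5. □

## C THE SCALAR CONSTANT AND THE EXAMPLES

### C.1 One group

*Proof of Theorem 4.6.* Put $A=\int\sqrt{h(x)/x}\,dx$.

**With a shared seed.** The function $x\phi_\nu''(x)$ is the density of the absolutely continuous part of the law of $1/\lambda$. Hölder's inequality gives
$$J(\nu)=\Big(\int(h/x)^{1/3}(x\phi_\nu'')^{1/3}\Big)^3\le A^2.$$
Equality holds when $1/\lambda$ has density $\sqrt{h/x}/A$. Theorem 4.5 gives $M^2\mathcal E^{\rm sh}_M\to A^2/24$.

**Lower bound without a seed.** For $t>0$, we have $t\Gamma_Q(1/t)=U(t)-U_Z(t)$, where $U(t)=\int(t-x)_+h(x)\,dx$ and $U_Z$ is affine between the centers $x(w_z)$. Let $I=[s,t]\subset(0,\infty)$ contain no center, and let $\bar x$ be its midpoint. Since $0\le U(x)-U_Z(x)\le xD(Q)$,
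$$\frac12\int_Ih(x)\operatorname{dist}(x,\partial I)\,dx=\frac{U(s)+U(t)}2-U(\bar x)\le\bar xD(Q).\tag{17}$$

Take encoders with errors $D_M\sim\mathcal E_M$. These errors are positive and tend to zero by Theorem 4.3. Let $l_M(x)$ be the length of the component containing $x$ after the centers are removed from $(0,\infty)$. Then $\int dx/l_M(x)\le M$.

Let $x$ be a Lebesgue point of $h$ that is never a center. If $l_M(x)>r\sqrt{D_M}$ infinitely often, apply (17) to intervals of length $r\sqrt{D_M}$ containing $x$. In the limit, $h(x)r^2/8\le x$. Hence
$$\liminf_M\sqrt{D_M}/l_M(x)\ge\sqrt{h(x)/(8x)}.$$
Fatou's lemma gives $\liminf M\sqrt{D_M}\ge A/\sqrt8$.

**Upper bound.** For $I=[s,t]$ with midpoint $\bar x$, define
$$g(I)=\frac1s\max\Big\{\int_s^{\bar x}(\bar x-x)h\,dx,\ \int_{\bar x}^t(x-\bar x)h\,dx\Big\}.$$
This is continuous in the endpoints. It bounds the regret from decoding $I$ at its midpoint, for every threshold $1/\lambda$.

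Take a compact interval in $(0,\infty)$ containing the support of $h$. Cut it from left to right into intervals with $g=\varepsilon$ and a last interval with $g\le\varepsilon$. Since $g(I)\le C|I|^2$, all but the last have length at least $c\sqrt\varepsilon$. A threshold causes regret in at most one interval, so $D(Q)\le\varepsilon$.

Let $p_\varepsilon=\sqrt\varepsilon/|I|$ on each interval $I$ except the last, where it is zero. These functions are uniformly bounded, and the number of intervals is $1+\varepsilon^{-1/2}\int p_\varepsilon$. Suppose $p_\varepsilon(x)$ stays away from zero along a sequence $\varepsilon\downarrow0$ at a Lebesgue point $x$. Then the intervals containing $x$ shrink, and $p_\varepsilon(x)^2=g(I)/|I|^2\to h(x)/(8x)$. The reverse Fatou lemma gives $\limsup\int p_\varepsilon\le A/\sqrt8$, which proves (7). □

### C.2 Graded overclaims

*Proof of Corollary 4.1.* Under the single budget, action $a$ costs $1-w_a+\lambda\sum_{y<a}w_y$. It beats $a-1$ exactly when $1+\lambda<w_a/w_{a-1}$. Under (1), all actions are therefore active and all consecutive pairs are visible. The pair $\{a-1,a\}$ contributes the normal $w_a\mathbf e_{a-1}-w_{a-1}\mathbf e_a$. These $k$ vectors are independent, so $d=k$.

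For any other grouping, equal weights reproduce the single-budget function $\Gamma_Q$. By Lemma A.1, its error is at least as large. The matching upper bound follows from $d\le k$. □

### C.3 The closed-form constant

Write $X=\prod_gI_g$. Let $\nu$ select $g$ uniformly and put $\lambda=\mathbf e_g/t$, with $t$ uniform on $I_g$. On $X$, the Hessian of $\phi_\nu$ is diagonal with entries $1/(m|I_g|x_g)$. Substitution in (5) gives $J(\nu)=\kappa|X|^{1+1/m}/m$.

For the converse, define $N$ and $T_S$ on this box. Hölder's inequality and the bound $\det(SA)^{1/m}\le\operatorname{tr}(SA)/m$ for $A\succeq0$ give, for every $\nu$ and $S$,
$$J(\nu)\le N(S)^{2/m}\int_X\det(S\nabla^2\phi_\nu)^{1/m}\le\frac2mN(S)^{2/m}\sup_{\lambda\ge0}T_S(\lambda).$$

Take $S=\operatorname{diag}(x_g|I_g|)$, so that $N(S)^{2/m}=\kappa|X|^{1/m}$. On $F=X\cap\{\lambda^\top x=1\}$, we have $\lambda^\top S\lambda\le\max_g\lambda_g|I_g|$. Projecting $F$ along coordinate $g$ gives $\mathcal H^{m-1}(F)\lambda_g/\|\lambda\|\le|X|/|I_g|$. Hence, by (16),
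$$2T_S(\lambda)=\frac1{\|\lambda\|}\int_F\lambda^\top S\lambda\,d\mathcal H^{m-1}\le|X|.$$
Thus $\max_\nu J(\nu)=\kappa|X|^{1+1/m}/m$, and Theorem 4.5 gives (8). □
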